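\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bth}{\boldsymbol{\theta}_0}

\begin{document}
\title{The Price of Tempering: Sharp Regret Exponents for\\ Thompson Sampling with Fractional Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-TS algorithm is Thompson sampling with the likelihood raised to a power $\alpha$. Jaiswal, Pati, Bhattacharya and Mallick gave logarithmic and $\cO(\sqrt{KT\log K})$ regret bounds for $\alpha\in(0,1)$ under Bernstein--von Mises conditions, and left $\alpha=1$ open. We determine how much regularity such bounds need when rewards have additive sub-Gaussian errors with a known density. For $\alpha=1$ they need none: both bounds hold for every error density and every positive, continuous and bounded prior. For every $\alpha<1$ this is false. Over densities whose squared Hellinger distance to a shift by $v$ is $\cO(|v|^\beta)$, with $0<\beta<2$, the worst-case regret for a fixed number of arms is of exact order $T^\rho$, where $\rho=1-\beta/\{(1+\alpha)\beta+2(1-\alpha)\}>1/2$. Finite Fisher information, the case $\beta=2$, restores both bounds. On a fixed instance, the probability of linear regret has the sharp polynomial exponent $\beta/(\alpha\beta+1-\alpha)$. Tempering thus lightens the regret tail for $\beta>1$ and makes it heavier for $\beta<1$. At the rough end of the scale we construct one well-specified bandit with bounded rewards on which standard Thompson sampling has regret $\cO(\log T)$, while $\alpha$-TS has regret $\Omega(T/\log^8T)$ for every $\alpha<1$.
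\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly pulls one of $K$ arms and tries to collect, over $T$ rounds, nearly as much reward as the best arm would give. Thompson sampling (TS) \citep{Thompson} draws a mean for each arm from its posterior and pulls the arm with the largest draw. The rule makes sense for any prior and likelihood, but most of its frequentist guarantees rely on a posterior in closed form.

\citet{JPBM} avoid closed forms by passing to the fractional posterior, in which the likelihood is raised to a power $\alpha\in(0,1)$. For the resulting algorithm, $\alpha$-TS, they give an instance-dependent bound of the improved-UCB type \citep{AO} and an instance-independent bound of order $\sqrt{KT\log K}$. Rewards with sub-Gaussian errors are one of their two main applications. Their proof uses a prior mass condition and a finite-sample Bernstein--von Mises (BvM) theorem, so it needs a smooth likelihood. They regard tempering as a way to get by with fewer assumptions, and expect that $\alpha=1$ can be reached with more. Their experiments also suggest that tempering lightens the upper tail of the regret.

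This raises the question of how far the assumptions can be weakened. Does sub-Gaussianity suffice for $\alpha$-TS, as it does for algorithms based on sample means?

\textbf{Our contributions:} Among $\alpha\in(0,1]$, it suffices if and only if $\alpha=1$. To measure the loss for $\alpha<1$, we grade error densities $f$ by an index $\beta\in[0,2]$ through the condition
\[
\int\big(\sqrt{f(x+v)}-\sqrt{f(x)}\big)^2dx\le L|v|^\beta .
\]
Here $\beta=2$ means finite Fisher information, $\beta=1$ covers densities of bounded variation, and $\beta=0$ is no restriction. The regret is governed by two exponents,
\begin{equation}\label{eq:exponents}
\rho=\frac12+\frac{(1-\alpha)(2-\beta)}{2\{(1+\alpha)\beta+2(1-\alpha)\}},
\qquad
\lambda=\frac{\beta}{\alpha\beta+1-\alpha}.
\end{equation}
Our results hold for every prior with a positive, continuous and bounded density.
\begin{enumerate}
\item For $\alpha<1$, $0<\beta<2$ and fixed $K$, the worst-case regret over the class is of order $T^\rho$, with upper and lower bounds matching up to constants (Theorem~\ref{thm:worst}). For example, bounded continuous densities with $\beta=1$ force regret $T^{3/5}$ at $\alpha=1/2$.
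\item On a fixed instance, the probability of linear regret is at most $T^{-\lambda+o(1)}$, and a single density attains this rate for all $\alpha$ (Theorem~\ref{thm:fixed}). When $\alpha<1$ and $\beta<1$, the expected regret for that density is $T^{1-\lambda+o(1)}$. At $\beta=0$ it is linear up to logarithmic factors.
\item Both bounds of \citet{JPBM} hold at $\alpha=1$ with no regularity at all, and at $\alpha<1$ under finite Fisher information alone (Theorem~\ref{thm:positive}). This settles their question about $\alpha=1$ for additive sub-Gaussian errors.
\end{enumerate}

Section~\ref{sec:setup} describes the problem and earlier work. Section~\ref{sec:bounds} gives the assumptions, the main results and the lemmas behind them. Section~\ref{sec:examples} constructs the hard densities. Complete proofs are in the appendix.

\section{Problem setup}\label{sec:setup}

There are $K\ge2$ arms with unknown means $\bth=(\theta_{0,1},\dots,\theta_{0,K})\in[0,1]^K$. The $n$th reward of arm $k$ is
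\[
x_{k,n}=\theta_{0,k}+\xi_{k,n},
\]
where the errors $\xi_{k,n}$ are independent with a known density $f$. We fix a finite Borel version of $f$. We regard all errors as drawn in advance and call this array the \emph{table}. Let $i^*$ be a best arm, $\Delta_k=\theta_{0,i^*}-\theta_{0,k}$, and let $i_t$ be the arm pulled in round $t$. The regret is
\[
R_T=\sum_{t=1}^T\Delta_{i_t}.
\]

\subsection{$\alpha$-Thompson Sampling}

Fix $\alpha\in(0,1]$ and prior densities $\pi_1,\dots,\pi_K$ on $\R$. After $n$ observations of arm $k$, its $\alpha$-posterior is
\[
\Pi_{k,n}(d\theta)\ \propto\ \pi_k(\theta)\prod_{i=1}^nf(x_{k,i}-\theta)^\alpha\,d\theta .
\]
As in \citet{JPBM}, each arm starts with a fixed number $n_0\ge1$ of warm-up observations, which are not counted in $R_T$. In round $t$, the algorithm draws $\theta_k^t$ from the current $\alpha$-posterior of each arm, independently, and pulls an arm with the largest draw. Standard TS is the case $\alpha=1$.

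For a Gaussian likelihood, tempering only inflates the variance. In general it also moves mass from narrow peaks to wide ones, and this can suppress exploration.

\begin{example}[A spike and a plateau]\label{ex:toy}
For this illustration, take a flat prior and let $f$ be the equal mixture of the uniform laws on $[0,w]$ and $[2,3]$, with $w$ small. Suppose that a single error falls in $[0,w]$. The likelihood then has a spike of width $w$ at the true parameter and a plateau of width $1$ well below it. The standard posterior gives them equal mass. The $\alpha$-posterior favors the plateau by the factor $w^{-(1-\alpha)}$. So with probability $1/2$, the tempered posterior is almost certain that the arm is much worse than it is.
\end{example}

\subsection{Related Works}

\citet{AG} bound the regret of TS with Beta and Gaussian sampling distributions. We use their comparison between the chances of pulling two arms. \citet{KKM} treat one-parameter exponential families with the Jeffreys prior. Beyond closed forms, \citet{Mazumdar} obtain logarithmic regret for a scaled posterior under log-concavity and smoothness. The closest work is that of \citet{JPBM}. Their approach has since been carried to generalized linear bandits \citep{JPBM26}, again under BvM conditions and with $\alpha<1$. The lower bound in that paper concerns the interaction of $\alpha$ with the dimension, at the rate $\sqrt T$. Table~\ref{tab} compares our bounds with those of \citet{JPBM}.

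TS is known to be sensitive to the choice of an improper prior when a scale parameter is unknown. See \citet{HT} for Gaussian rewards and \citet{LCS} for the non-regular uniform model. Our lower bounds have a different cause, since there is one parameter per arm and the prior is arbitrary within the usual class. Nor are the problems themselves hard: algorithms built on sample means attain $\cO(\sqrt{KT})$ regret for all sub-Gaussian errors \citep{MOTS}.

\citet{FG} show that asymptotically optimal algorithms in many exponential families have linear regret with probability $T^{-1+o(1)}$, and that extra exploration lightens this tail for UCB. In statistics, \citet{BPY} and \citet{LTCR} give examples in which a fractional posterior behaves well although the standard one is inconsistent or biased. Our examples go the other way. We use two classical tools: the conditional description of location families due to \citet{Pitman}, and the control of likelihood ratios by a Hellinger modulus from \citet{IH}.

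\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Sub-Gaussian errors} & $\boldsymbol\alpha$ & \textbf{Fixed instance} & \textbf{Worst case} & \textbf{Source}\\
\midrule
BvM conditions & $<1$ & $\cO(\log T)$ & $\cO(\sqrt T)$ & \citet{JPBM}\\
\midrule
Any density & $=1$ & $\cO(\log T)$ & $\cO(\sqrt T)$ & Theorem~\ref{thm:positive}\\
$\beta=2$ & $<1$ & $\cO(\log T)$ & $\cO(\sqrt T)$ & Theorem~\ref{thm:positive}\\
$1<\beta<2$ & $<1$ & $\cO(\log T)$ & $\Theta(T^\rho)$ & Theorems~\ref{thm:worst}, \ref{thm:fixed}\\
$0<\beta\le1$ & $<1$ & $T^{1-\lambda+o(1)}$ & $\Theta(T^\rho)$ & Theorems~\ref{thm:worst}, \ref{thm:fixed}\\
Any density & $<1$ & $T^{1-o(1)}$ & $T^{1-o(1)}$ & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\caption{Expected regret of $\alpha$-TS with general priors and fixed $K$. Entries without $\cO$ are attained within the class.}
\label{tab}
\end{table}

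\section{Regret Bounds}\label{sec:bounds}

The following two assumptions are in force throughout.

\begin{assumption}[Errors]\label{ass:sg}
$\int e^{sx}f(x)\,dx\le e^{s^2/2}$ for all $s\in\R$.
\end{assumption}

\begin{assumption}[Prior]\label{ass:prior}
There is $\kappa<\infty$ such that $\sup_\R\pi_k\le\kappa\inf_{[-1,2]}\pi_k$ for every $k$.
\end{assumption}

Every symmetric density on $[-1,1]$ satisfies Assumption~\ref{ass:sg}. Positive, continuous and bounded priors satisfy Assumption~\ref{ass:prior}.

\begin{definition}[Regularity classes]
Let $h_f^2(v)=\int(\sqrt{f(x+v)}-\sqrt{f(x)})^2dx$. For $\beta\in[0,2]$, the class $\cF(\beta,L)$ consists of the densities satisfying Assumption~\ref{ass:sg} and $h_f^2(v)\le L|v|^\beta$ for all $v\ne0$.
\end{definition}

For $\beta=2$, the condition says that the Fisher information $4\int((\sqrt f)')^2$ is at most $4L$. For $\beta=0$ and $L\ge2$, it is vacuous.

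Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha,\beta,L,\kappa,n_0$ and on any moment exponent in the statement. They may change from line to line.

\subsection{An exact substitute for Bernstein--von Mises}

Consider one arm and drop its index. Put
\[
Z_n=\frac1n\sum_{i\le n}\xi_i,\qquad A_n=(\xi_i-Z_n)_{i\le n},\qquad
q_n(z)=\frac{\prod_{i\le n}f(A_{n,i}+z)}{\int\prod_{i\le n}f(A_{n,i}+z')\,dz'} .
\]
The quantity that drives the regret is the odds ratio
\[
O_n(\delta)=\frac{\Pi_n(|\theta-\theta_0|>\delta)}{\Pi_n(\theta\ge\theta_0-\delta)},\qquad\delta\in(0,1].
\]

\begin{lemma}\label{lem:pitman}
Given $A_n$, the variable $Z_n$ has density $q_n$. Almost surely, $\Pi_n$ is well defined and
\begin{equation}\label{eq:odds}
O_n(\delta)\le\kappa\,\frac{\int_{|z-Z_n|>\delta}q_n(z)^\alpha\,dz}{\int_{Z_n-1}^{Z_n+\delta}q_n(z)^\alpha\,dz}.
\end{equation}
\end{lemma}

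The first assertion is due to \citet{Pitman}. It says that the normalized likelihood is exactly the conditional law of the estimation error. We use this identity in place of a normal approximation.

\subsection{Main Results}

We first give the two cases in which the usual bounds hold.

\begin{theorem}\label{thm:positive}
Suppose that $\alpha=1$, or that $\alpha\in(0,1)$ and $f\in\cF(2,L)$. Then for all $T\ge1$ and $\varepsilon\ge0$,
\[
\E R_T\le\varepsilon T+C\sum_{k:\Delta_k>\varepsilon}\frac{\log(e+T\Delta_k^2)}{\Delta_k},
\qquad\text{and}\qquad
\E R_T\le C\sqrt{KT\log K}.
\]
For $\alpha=1$, one can take $C$ to be a universal multiple of $\kappa$.
\end{theorem}

For $\alpha<1$, the index $2$ cannot be lowered at all.

\begin{theorem}[Worst case]\label{thm:worst}
Let $\alpha\in(0,1)$, $\beta\in(0,2)$ and $L\ge40$, and let $\rho$ be as in \eqref{eq:exponents}.
\begin{enumerate}
\item[(i)] For all $f\in\cF(\beta,L)$, all $\bth$ and all $T$, we have $\E R_T\le C\big(T^\rho+\sqrt{KT\log K}\big)$.
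\item[(ii)] For every $T\ge C$ there are $f\in\cF(\beta,L)$ and $\bth$ with $\E R_T\ge cT^\rho$.
\item[(iii)] There is one $f\in\cF(\beta,40)$, depending only on $\beta$, such that for every $\alpha\in(0,1)$, every $K$ and $n_0$, and all priors,
\[
\limsup_{T\to\infty}\frac{\log\sup_{\bth}\E R_T}{\log T}=\rho .
\]
\end{enumerate}
The densities in (ii) and (iii) are symmetric and supported on $[-1,1]$. For $\beta\ge1$ they are bounded and continuous.
\end{theorem}

On a fixed instance, the transition is at $\beta=1$.

\begin{theorem}[Fixed instance]\label{thm:fixed}
Let $\alpha\in(0,1]$ and $\beta\in[0,2]$ with $(\alpha,\beta)\ne(1,0)$, and let $\lambda$ be as in \eqref{eq:exponents}.
\begin{enumerate}
\item[(i)] For fixed $f\in\cF(\beta,L)$, $\bth$ and $\varepsilon>0$, as $T\to\infty$,
\[
\Prob(R_T\ge\varepsilon T)\le T^{-\lambda+o(1)},\qquad
\E R_T\le\begin{cases}\cO(\log T),&\beta>1,\\ T^{1-\lambda+o(1)},&\beta\le1.\end{cases}
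\]
\item[(ii)] There is a symmetric density $f_\beta\in\cF(\beta,20)$ on $[-1,1]$, depending only on $\beta$, with the following property. If the two largest means differ by $\Delta\in(0,1/20]$, then for all $T\ge2$,
\[
\Prob\big(R_T\ge\Delta(T-1)\big)\ge c\,T^{-\lambda}(\log T)^{-8}.
\]
\end{enumerate}
\end{theorem}

Take the density $f_0$, two arms with means $1/20$ and $0$, and standard normal priors. On this bandit, standard TS has expected regret $\cO(\log T)$ by Theorem~\ref{thm:positive}. For every $\alpha<1$, the expected regret of $\alpha$-TS is at least $cT/\log^8T$.

Since $1/\lambda=\alpha+(1-\alpha)/\beta$, the tail exponent is a weighted harmonic mean of $1$ and $\beta$. Lowering $\alpha$ moves it from $1$ towards $\beta$. For $\beta>1$ this is in line with the lighter tails that \citet{JPBM} observe for Bernoulli rewards. For $\beta<1$ the effect is reversed.

The lower bounds do not contradict the theorems of \citet{JPBM}, because our densities violate their regularity conditions. They show that some such condition is necessary, and that it is tempering which makes it necessary.

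\subsection{Proof sketch}

Regret arises when a poor arm is overestimated or when all draws are low. Accordingly, let
\[
U_k(\delta)=\#\{t\le T:i_t=k,\ \theta_k^t>\theta_{0,k}+\delta\},\qquad
V(y)=\#\{t\le T:\max_j\theta_j^t<y\}.
\]
We compare these counts with two functions of the table,
\[
S_k(\delta)=\sum_{n\ge1}O_{k,n}(\delta),\qquad M_k(\delta,u)=\#\{n\ge1:O_{k,n}(\delta)>u\}.
\]
The next lemma is the argument of \citet{AG}, applied conditionally on the table. Conditioning lets us truncate at $T$ before averaging, which matters because $S_k(\delta)$ may have infinite mean.

\begin{lemma}\label{lem:count}
Fix any arm $k$.
\begin{enumerate}
\item[(i)] Given the table and the history up to any stopping time, the expected number of later rounds counted by $V(y)$ is at most $\sum_{n\ge1}\Pi_{k,n}(\theta<y)/\Pi_{k,n}(\theta\ge y)$.
\item[(ii)] For $u\in(0,1]$, $U_k(\delta)\le M_k(\delta,u)+U'$, where $U'$ is stochastically dominated by a $\mathrm{Binomial}(T,u)$ variable.
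\end{enumerate}
\end{lemma}

For $\alpha=1$, the conditional probability that $Z_n$ lies in a short interval cancels the denominator of \eqref{eq:odds}. This gives the following bounds for every $f$.

\begin{lemma}\label{lem:one}
Let $\alpha=1$. For $\delta,u\in(0,1]$ and $x\ge1$, with a universal constant $C$,
\[
\E\min\{x,S(\delta)\}\le C\kappa\,\delta^{-2}\log(e+x\delta^2),\qquad
\E M(\delta,u)\le C\kappa\,\delta^{-2}\log(e/u).
\]
\end{lemma}

For $\alpha<1$, the cancellation leaves a factor $q_n(Z_n)^{1-\alpha}$, which is large when the likelihood has a narrow peak at the truth. We measure the width of that peak by
\[
W_n=\mathrm{Leb}\Big\{v\in[-1,0]:\min_{m\le n}\Lambda_m(v)\ge\tfrac14\Big\},
\qquad
\Lambda_m(v)=\prod_{i\le m}\frac{f(\xi_i+v)}{f(\xi_i)} .
\]
Here and below, the \emph{shift} $v$ stands for the parameter value $\theta=\theta_0-v$. Note that $W_n$ is nonincreasing in $n$.

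\begin{lemma}\label{lem:width}
For any density $f$ and any bounded interval $J$ of positive length,
\[
\Prob\Big(\mathrm{Leb}\big\{v\in J:\min_{m\le n}\Lambda_m(v)\ge\tfrac14\big\}<|J|/2\Big)\le8n\sup_{v\in J}h_f^2(v).
\]
\end{lemma}

\begin{lemma}\label{lem:tempered}
Let $\alpha\in(0,1)$ and $1\le p<1/\alpha$. For all $n\ge1$ and $\delta,w\in(0,1]$,
\[
\big\|O_n(\delta)\,\Ind\{W_n\ge w\}\big\|_p\le C\,(w\sqrt n)^{-(1-\alpha)}e^{-cn\delta^2},
\]
where $C$ and $c$ depend only on $\alpha,p,\kappa$.
\end{lemma}

In $\cF(\beta,L)$ the width is typically at least of order $n^{-1/\beta}$. This leads to the exponent
\begin{equation}\label{eq:a}
a=1+(1-\alpha)\Big(\frac1\beta-\frac12\Big)\ge1,\qquad\text{for which}\qquad \rho=1-\frac1{2a},\quad\frac1\lambda=a-\frac{1-\alpha}2 .
\end{equation}

\begin{lemma}\label{lem:sums}
Let $\alpha\in(0,1)$, $\beta\in(0,2]$, $f\in\cF(\beta,L)$ and $0<s<\lambda$. For $\delta,u\in(0,1]$,
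\[
\E S(\delta)^s\le C\delta^{-2as},\qquad \E M(\delta,u)\le C\delta^{-2}\log\big(e\,\delta^{-2(a-1)}/u\big).
\]
\end{lemma}

In words, the best arm stays underestimated by $\delta$ for at most about $\delta^{-2a}$ rounds, with tail exponent $\lambda$. Solving $\delta^{-2a}=T$ gives the regret $\delta T=T^\rho$. The next section shows that both exponents are attained.

\section{Examples}\label{sec:examples}

All our densities are mixtures of bumps. Let $\phi(x)=30x^2(1-x)^2$ on $[0,1]$ and $\phi=0$ elsewhere. This is a density with $\phi\le2$, with $\phi\ge1$ on $[1/4,3/4]$, and with $\int((\sqrt\phi)')^2=10$. For an interval $J$, let $\phi_J$ be $\phi$ rescaled to a density on $J$, and put $\psi_J=(\phi_J+\phi_{-J})/2$. Then $h^2_{\phi_J}(v)\le\min\{2,10v^2/|J|^2\}$. Since the squared Hellinger distance is jointly convex, any mixture $f=\sum_jm_j\psi_{J_j}$ satisfies
\begin{equation}\label{eq:mix}
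h_f^2(v)\le10\,|v|^\beta\sum_jm_j|J_j|^{-\beta}\qquad\text{for every }\beta\in[0,2].
\end{equation}
Let $J_0=[1/4,1]$. For $r\le1/4$, the density $\psi_{J_0}$ puts mass at least $cr^3$ within distance $r$ of each of $\pm1$.

The first construction traps the best arm at the start, with a probability that is polynomially small in $T$.

\begin{proposition}[Early trap]\label{prop:early}
For $j\ge20$ let $J_j=[\frac1{10}+\frac1j,\ \frac1{10}+\frac1j+2^{-j}]$ and $m_j=j^{-2}2^{-\beta j}$. Then
\[
f_\beta=\Big(1-\sum_{j\ge20}m_j\Big)\psi_{J_0}+\sum_{j\ge20}m_j\psi_{J_j}
\]
has the properties stated in Theorem~\ref{thm:fixed}(ii).
\end{proposition}

The second traps it after about $n$ pulls, with a probability that does not depend on $n$. It plants a copy of Example~\ref{ex:toy} with mass of order $1/n$ at the scale $n^{-1/2}$, which the other observations cannot resolve. The inferior arm has the same error density, so it could fall into the same trap. It escapes by drawing an error from the mirror image of the spike, which biases it upwards.

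\begin{proposition}[Late trap]\label{prop:late}
Let $\alpha\in(0,1)$, $r\in(0,1/16]$ and $I\ge1$. Let $g\ge\psi_{J_0}/2$ be a symmetric density that vanishes outside $\{4r\le|x|\le1\}$ and has $h_g^2(v)\le Iv^2$ for all $v$. Let $\tilde g$ be any symmetric density vanishing outside $[-r,r]$. For an integer $n$, put
\[
d=\frac1{100\sqrt{nI}},\qquad P=[2r,\,2r+w],\qquad P'=[2r+4d,\,2r+5d],
\]
where $0<w\le d$, and for $0\le\eta\le1/n$ let
\[
f=\Big(1-\frac2n-\eta\Big)g+\frac1n\psi_P+\frac1n\psi_{P'}+\eta\tilde g .
\]
There are $C$ and $c$, depending only on $\alpha,\kappa,n_0$, such that if
\[
n\ge CIr^{-3}\qquad\text{and}\qquad4n\le T\le c\,n(d/w)^{1-\alpha},
\]
then $\E R_T\ge c\,dT/I$ on the instance $\bth=(d,0,\dots,0)$.
\end{proposition}

These densities vanish on intervals, which keeps the proofs short. At any given horizon, neither the zeros nor the lack of derivatives is essential.

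\begin{proposition}[Smoothing]\label{prop:smooth}
Let $f\in\cF(\beta,L')$ with $L'<L$. Let $f^\sigma$ be the density of $\sqrt{1-\sigma^2}\,\xi+\sigma G$, where $\xi\sim f$ and $G$ is an independent standard normal. Then $f^\sigma\in\cF(\beta,L)$ for small $\sigma>0$. For fixed $T$, $\bth$ and priors, the law of $R_T$ in the model $f^\sigma$ converges in total variation, as $\sigma\to0$, to its law in the model $f$.
\end{proposition}

Our constructions have slack in $L$, so Theorem~\ref{thm:worst}(ii) remains true for strictly positive, real-analytic densities. Smoothing $f_0$ shows that even for such densities, a bound for $\alpha<1$ that uses only Assumptions~\ref{ass:sg} and~\ref{ass:prior} cannot be $o(T/\log^8T)$.

\section{Concluding remarks and open problems}

In a location family the standard posterior is exactly calibrated, up to the effect of the prior, and this alone gives TS its usual guarantees. Tempering destroys the calibration. The loss is a constant factor when the likelihood peak has the regular width $n^{-1/2}$, and can be a power of $T$ when the peak is narrower.

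Some questions remain. At $\beta=1$ and $\alpha<1$, we show that the regret on a fixed instance is $T^{o(1)}$, but not whether it is always logarithmic. We do not track the dependence of the constants on $\alpha$, and our lower bounds do not address the factor $\sqrt{\log K}$. Finally, Lemma~\ref{lem:pitman} uses translation invariance, so our treatment of $\alpha=1$ does not cover general exponential families.

\appendix
\section{Proofs}

We use three standard consequences of Assumption~\ref{ass:sg}. For positive $b,m,\delta,\ell$,
\begin{gather}
\Prob(|Z_n|\ge b)\le2e^{-nb^2/2},\qquad
\Prob\Big(\max_{n\le m}|nZ_n|\ge b\Big)\le2e^{-b^2/(2m)},\label{eq:max}\\
\Prob\big(\exists n:|nZ_n|\ge n\delta/4+2\ell/\delta\big)\le2e^{-\ell}.\label{eq:ville}
\end{gather}
They follow from Ville's inequality for the supermartingales $\exp(\pm snZ_n-ns^2/2)$, with $s=\delta/2$ in \eqref{eq:ville}.

\subsection{Proofs of the lemmas}

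\begin{proof}[Proof of Lemma~\ref{lem:pitman}]
The map $(\xi_i)_{i\le n}\mapsto(A_n,Z_n)$ is a linear bijection onto the product of the zero-sum hyperplane with $\R$. The joint density of $(A_n,Z_n)$ at $(b,z)$ is thus proportional to $\prod_if(b_i+z)$, which gives the first assertion.

The likelihood at $\theta$ is proportional to $q_n(Z_n+\theta_0-\theta)$. The normalizing constant of $\Pi_n$ is finite because $q_n^\alpha\le1+q_n$ and $\pi$ is a bounded density. It is positive because $Z_n$ has conditional density $q_n$, so that $\int_{Z_n-1}^{Z_n}q_n>0$ almost surely. For \eqref{eq:odds}, restrict the denominator of $O_n(\delta)$ to $[\theta_0-\delta,\theta_0+1]\subset[-1,2]$, apply Assumption~\ref{ass:prior}, and substitute $z=Z_n+\theta_0-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(i) Fix the table, and assume that the sum is finite. Condition on the history before round $t$, and suppose that arm $k$ holds $n$ observations. Let $p=\Pi_{k,n}(\theta\ge y)$, and let $b$ be the probability that all other draws are below $y$. The round is counted by $V(y)$ with probability $(1-p)b$, and arm $k$ is pulled with probability at least $pb$. The first probability is therefore at most $(1-p)/p$ times the second. Sum over the rounds after the stopping time. Arm $k$ is pulled at most once while it holds exactly $n$ observations, which gives the bound.

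(ii) At most $M_k(\delta,u)$ pulls of arm $k$ occur while its current value of $O_{k,n}(\delta)$ exceeds $u$. Let $U'$ count the rounds in which this value is at most $u$ and $\theta_k^t>\theta_{0,k}+\delta$. Since $\Pi_{k,n}(\theta>\theta_{0,k}+\delta)\le O_{k,n}(\delta)$, each round contributes to $U'$ with conditional probability at most $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $Q$ be the law with density $q_n$, and let $J$ be a fixed interval of length $\delta$. If $Z_n\in J$, then \eqref{eq:odds} gives $O_n(\delta)\le\kappa Q(J^c)/Q(J)$. Since $\Prob(Z_n\in J\mid A_n)=Q(J)$,
\begin{equation}\label{eq:cancel}
\E\big[O_n(\delta)\Ind\{Z_n\in J\}\big]\le\kappa\,\Prob(Z_n\notin J).
\end{equation}
With $J=[-\delta/2,\delta/2]$, Markov's inequality and \eqref{eq:max} give $\Prob(O_n(\delta)>u)\le\min\{1,4\kappa u^{-1}e^{-n\delta^2/8}\}$. Summing over $n$ proves the bound on $\E M(\delta,u)$.

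For $S(\delta)$ we use peeling, as in \citet{AB}. Let $\ell=\log(e+x\delta^2)$ and $n_*=8\ell/\delta^2$. For $j\ge0$, block $j$ consists of the integers in $(2^{-j-1}n_*,2^{-j}n_*]$. Let $E$ be the event that
\[
|Z_n|\le\delta\sqrt{(1+j)2^j}\ \text{ throughout every block }j,\qquad|Z_n|\le\delta/2\ \text{ for all }n>n_* .
\]
Apply \eqref{eq:max} with $m=2^{-j}n_*$ and $b=\sqrt{2m(\ell+j)}$ to block $j$, and \eqref{eq:ville} to $n>n_*$. This gives $\Prob(E^c)\le\sum_j2e^{-\ell-j}+2e^{-\ell}\le6e^{-\ell}$.

On $E$, for $n$ in block $j$, the variable $Z_n$ lies in one of at most $3\sqrt{(1+j)2^j}$ fixed intervals of length $\delta$. By \eqref{eq:cancel},
\[
\E\min\{x,S(\delta)\}\le6xe^{-\ell}+3\kappa\sum_{j\ge0}2^{-j}n_*\sqrt{(1+j)2^j}+2\kappa\sum_{n\ge1}e^{-n\delta^2/8}\le C\kappa\,\ell\,\delta^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $v$. Both $\Lambda_m(v)$ and $\sqrt{\Lambda_m(v)}$ are nonnegative supermartingales starting at $1$, and $\E\sqrt{\Lambda_n(v)}=(1-h_f^2(v)/2)^n$. Let $\tau$ be the first $m\le n$ with $\Lambda_m(v)<1/4$, or $n$ if there is none. By optional stopping,
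\[
\E\big(1-\sqrt{\Lambda_\tau(v)}\big)^2\le2-2\,\E\sqrt{\Lambda_n(v)}\le nh_f^2(v).
\]
Hence $\Prob(\min_{m\le n}\Lambda_m(v)<1/4)\le4nh_f^2(v)$. Integrate over $J$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tempered}]
Write $q=q_n$ and $Z=Z_n$. By \eqref{eq:odds}, $O_n(\delta)\le\kappa N/D$, where
\[
N=\int_{|z-Z|>\delta}q(z)^\alpha dz,\qquad D=\int_{Z-1}^Zq(z)^\alpha dz .
\]

\emph{Denominator.} For $u\in(0,1)$ let $E_u=\{W_n\ge w,\ D\le uw^{1-\alpha}\}$. Since $\Lambda_n(v)=q(Z+v)/q(Z)$, the inequality $W_n\ge w$ implies $D\ge w(q(Z)/4)^\alpha$. So on $E_u$ we have $q(Z)\le H:=4u^{1/\alpha}/w$.

Fix an integer $j$ and let $F(z)=\int_j^zq^\alpha$. If $Z\in(j,j+1]$, then $F(Z)\le D$. By Lemma~\ref{lem:pitman},
\begin{align*}
\Prob\big(E_u,\ Z\in(j,j+1]\mid A_n\big)
&\le\int_j^{j+1}q\,\Ind\{q\le H,\ F\le uw^{1-\alpha}\}\\
&\le H^{1-\alpha}\int_j^{j+1}q^\alpha\,\Ind\{F\le uw^{1-\alpha}\}
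\le H^{1-\alpha}uw^{1-\alpha}\le4u^{1/\alpha}.
\end{align*}
Let $b=\lceil\sqrt{(2/\alpha)\log(1/u)}\,\rceil$. The range $(-b,b]$ consists of $2b$ such intervals, and $\Prob(|Z|\ge b)\le2u^{1/\alpha}$. Thus $\Prob(E_u)\le(8b+2)u^{1/\alpha}$. Integrating this tail bound,
\begin{equation}\label{eq:den}
\big\|D^{-1}\Ind\{W_n\ge w\}\big\|_{p'}\le Cw^{-(1-\alpha)}\qquad\text{for every }p'<1/\alpha .
\end{equation}

\emph{Numerator.} Let $Y=\int_{|z-Z|>\delta}q(z)e^{\sqrt n|z|}dz$. By H\"older's inequality,
\[
N\le Y^\alpha\Big(\int e^{-\alpha\sqrt n|z|/(1-\alpha)}dz\Big)^{1-\alpha}=Cn^{-(1-\alpha)/2}\,Y^\alpha .
\]
Let $Z'$ be a conditionally independent copy of $Z$ given $A_n$. It has the same unconditional law as $Z$. For $\nu\ge1$, the inequalities of Jensen and Cauchy--Schwarz give
\[
\E Y^\nu\le\E\big[e^{\nu\sqrt n|Z'|}\Ind\{|Z'-Z|>\delta\}\big]\le\big(2e^{2\nu^2}\big)^{1/2}\big(4e^{-n\delta^2/8}\big)^{1/2}.
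\]
Therefore $\|N\|_{p''}\le Cn^{-(1-\alpha)/2}e^{-cn\delta^2}$ for every finite $p''$. Choose $p'\in(p,1/\alpha)$ and $1/p''=1/p-1/p'$, and combine this with \eqref{eq:den} by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
For $m\in\{1,2,4,\dots\}$ let $B_m=\sum_{m\le n<2m}O_n(\delta)$. Choose $p\in[1,1/\alpha)$ so that
\[
\gamma:=\Big(\frac1p+\frac{1-\alpha}\beta\Big)^{-1}>s .
\]
This is possible because $\gamma\to\lambda$ as $p\to1/\alpha$. For $x\ge1$ put $w=\frac12(x^{-\gamma}/m)^{1/\beta}$. Lemma~\ref{lem:width} with $J=[-2w,0]$ gives $\Prob(W_{2m}<w)\le16Lx^{-\gamma}$. Lemma~\ref{lem:tempered} and Minkowski's inequality give
\[
\big\|B_m\Ind\{W_{2m}\ge w\}\big\|_p\le Cm(w\sqrt m)^{-(1-\alpha)}e^{-cm\delta^2}\le Cx^{\gamma(1-\alpha)/\beta}m^ae^{-cm\delta^2}.
\]
Since $1-\gamma(1-\alpha)/\beta=\gamma/p$, Markov's inequality yields $\Prob(B_m>x\,m^ae^{-cm\delta^2})\le Cx^{-\gamma}$. Hence, with a new $c$,
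\begin{equation}\label{eq:block}
\E B_m^s\le Cm^{as}e^{-cm\delta^2}.
\end{equation}
Sum over dyadic $m$, using subadditivity if $s\le1$ and Minkowski's inequality if $s>1$. This gives $\E S(\delta)^s\le C\delta^{-2as}$.

For the second bound, fix some $s<\min\{1,\lambda\}$. The indices in $[m,2m)$ contribute at most $\min\{m,B_m/u\}$ to $M(\delta,u)$. By \eqref{eq:block}, the expectation of this is at most
\[
m\min\big\{1,\,Cu^{-s}m^{(a-1)s}e^{-cm\delta^2}\big\}\le m\min\big\{1,\,C(\delta^{-2(a-1)}/u)^se^{-cm\delta^2/2}\big\}.
\]
Summing over dyadic $m$ completes the proof.
\end{proof}

\subsection{Upper bounds}

For each arm with $\Delta_k>0$, let $\delta_k$ be the power of two with $2\delta_k<\Delta_k\le4\delta_k$. If this arm is pulled in round $t$, then either $\theta_k^t>\theta_{0,k}+\delta_k$, or all draws are below $\theta_{0,i^*}-\delta_k$. Write $V_\delta=V(\theta_{0,i^*}-\delta)$. Let $\mathcal D_\varepsilon$ be the set of distinct values $\delta_k$ with $\Delta_k>\varepsilon$. Then
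\begin{equation}\label{eq:decomp}
R_T\le\varepsilon T+\sum_{k:\Delta_k>\varepsilon}\Delta_kU_k(\delta_k)+4\sum_{\delta\in\mathcal D_\varepsilon}\delta V_\delta .
\end{equation}
Lemma~\ref{lem:count} and the bound $V_\delta\le T$ give
\begin{equation}\label{eq:UV}
\E U_k(\delta)\le\delta^{-2}+\E M_k\Big(\delta,\frac1{1+T\delta^2}\Big),\qquad
\E V_\delta\le\E\min\{T,S_{i^*}(\delta)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Both expectations in \eqref{eq:UV} are at most $C\delta^{-2}\log(e+T\delta^2)$. For $\alpha=1$ this is Lemma~\ref{lem:one}. For $\alpha<1$ and $\beta=2$ we have $a=1$ and $\lambda=2/(1+\alpha)>1$, so it follows from Lemma~\ref{lem:sums} with $s=1$. The first bound now follows from \eqref{eq:decomp}. For the second, take $\varepsilon=\sqrt{K\log K/T}$ and use that $\Delta\mapsto\log(e+T\Delta^2)/\Delta$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(i)]
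Take $\varepsilon=\max\{T^{-1/(2a)},\sqrt{K\log(eT)/T}\}$. Every $\delta\in\mathcal D_\varepsilon$ is at least $\varepsilon/4\ge T^{-1/2}/4$. So \eqref{eq:UV} and Lemma~\ref{lem:sums} bound the expectation of the first sum in \eqref{eq:decomp} by $CK\log(eT)/\varepsilon\le C\sqrt{KT\log(eT)}$.

By \eqref{eq:a}, we may choose $s$ with $1/(2a)<s<\min\{1,\lambda\}$. Then
\[
\E V_\delta\le T^{1-s}\,\E S_{i^*}(\delta)^s\le CT^{1-s}\delta^{-2as}.
\]
The elements of $\mathcal D_\varepsilon$ are distinct powers of two, and $2as>1$. The second sum therefore has expectation at most $CT^{1-s}\varepsilon^{1-2as}\le CT^\rho$. Altogether $\E R_T\le C(T^\rho+\sqrt{KT\log(eT)})$.

If $K\le T^{\rho-1/2}$, the last term is at most $CT^\rho$. Otherwise $\log(eT)\le C\log K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
The case $\beta=0$ is trivial, so let $\beta>0$. For $\alpha=1$, the bound on $\E R_T$ follows from Theorem~\ref{thm:positive}. For $\alpha<1$, use \eqref{eq:decomp} with cutoff $0$, together with \eqref{eq:UV} and Lemma~\ref{lem:sums}. They give $\E U_k(\delta_k)=\cO(\log T)$, and $\E V_\delta=\cO(T^{1-s})$ for every $s\in(0,1]$ with $s<\lambda$. If $\beta>1$, then $\lambda>1$ and we take $s=1$. Otherwise we let $s$ increase to $\lambda$.

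For the tail, Lemmas~\ref{lem:one} and~\ref{lem:sums} with Markov's inequality give, for fixed $\delta$,
\begin{equation}\label{eq:Stail}
\Prob(S_k(\delta)\ge x)\le x^{-\lambda+o(1)}\qquad(x\to\infty).
\end{equation}
We may assume $\varepsilon\le1$. Put $b=\varepsilon/(2K)$. All gaps are at most $1$, so $R_T\ge\varepsilon T$ forces $U_k(\delta_k)\ge bT$ or $V_{\delta_k}\ge bT$ for some suboptimal $k$.

With $u=b/4$, Lemma~\ref{lem:count}(ii) gives $U_k(\delta_k)\le S_k(\delta_k)/u+U'$, and $\Prob(U'\ge bT/2)$ is exponentially small in $T$. So \eqref{eq:Stail} handles $U_k$.

For $V_\delta$, let $j=\lceil\log^2T\rceil$ and $m=\lfloor bT/j\rfloor$. Fix a table with $S_{i^*}(\delta)\le m/2$. By Lemma~\ref{lem:count}(i), after any stopping time the count grows by $m$ or more with probability at most $1/2$. Iterating $j$ times gives
\[
\Prob(V_\delta\ge bT)\le2^{-j}+\Prob(S_{i^*}(\delta)>m/2)\le T^{-\lambda+o(1)}.\qedhere
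\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:early} and Theorem~\ref{thm:fixed}(ii)]
Write $f=f_\beta$. By \eqref{eq:mix}, $h_f^2(v)\le10(16/9+1/19)|v|^\beta\le19|v|^\beta$. For $j\ge20$, the intervals $J_j$ lie in $[0.1,0.151]$. For $j\ge21$, the distance from $J_j$ to $J_{j-1}$ is $1/(j(j-1))-2^{-j}>j^{-2}$.

Label the best arm $1$ and the runner-up $2$. Let $n_1=\max\{n_0,2\}$ and $y=\theta_{0,1}-0.1$. For $j\ge20$, let $E_j$ be the event that
\[
\xi_{1,1}\in-J_j,\qquad\xi_{1,2}\le-1+j^{-2},\qquad\xi_{1,i}\le-0.9\ \ (3\le i\le n_1),\qquad\xi_{2,1}\ge0.95 .
\]
Then $\Prob(E_j)\ge cm_jj^{-6}=c\,2^{-\beta j}j^{-8}$. We work on $E_j$.

Since $f$ vanishes above $1$, every draw for arm $2$ is at least $\theta_{0,2}-0.05\ge y$. So arm $1$ can be pulled only when its own draw is at least $y$. Consider its likelihood $\prod_{i\le n_1}f(\xi_{1,i}+v)$ after $n_1$ observations. The region $\theta\ge y$ corresponds to $v\le0.1$.
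\begin{itemize}
\item For $v<-j^{-2}$, the second factor vanishes.
\item For $-j^{-2}\le v\le0.1$, the factors with $i\ge2$ are at most $2$. The first factor vanishes unless $\xi_{1,1}+v\in-J_l$ for some $l\ge j$.
\item For $0.5\le v\le0.55$, every argument has absolute value in $[0.34,0.5]$, so the likelihood is at least $c$.
\end{itemize}
Put $b=1-\alpha+\alpha\beta>0$. By H\"older's inequality, $\int_{-J_l}f^\alpha\le|J_l|^{1-\alpha}m_l^\alpha\le2^{-bl}$. Together with Assumption~\ref{ass:prior}, the three observations above give
\[
\Pi_{1,n_1}(\theta\ge y)\le C\sum_{l\ge j}2^{-bl}\le C_12^{-bj}.
\]
Choose the least $j\ge20$ with $C_12^{-bj}\le1/(2T)$. Then $j\le C\log T$ and $2^{-\beta j}\ge cT^{-\beta/b}=cT^{-\lambda}$. Given $E_j$, with probability at least $1/2$ arm $1$ is never pulled while it holds $n_1$ observations. In that case it is pulled at most $n_1-n_0\le1$ times, and $R_T\ge\Delta(T-1)$.
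\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Taking $C$ large ensures $n\ge\max\{n_0,6\}$ and $5d\le r/2$. Put $y=-d$.

Call an error \emph{ordinary} if its absolute value is at least $4r$. This has probability at least $1-3/n$, and an ordinary error has conditional density $g$. Call a sample \emph{anchored} if it has an error within $r/2$ of each of $\pm1$. The likelihood of an anchored sample vanishes at all shifts $|v|>r/2$. A sample of size $l$ from $f$ or from $g$ fails to be anchored with probability at most $2e^{-clr^3}$. For $|v|\le r/2$, the separation of the components gives
\begin{equation}\label{eq:sep}
f(\xi+v)=\begin{cases}(1-2/n-\eta)\,g(\xi+v),&\xi\text{ ordinary},\\[2pt]
\frac1{2n}(\phi_{\pm P}+\phi_{\pm P'})(\xi+v),&\xi\in\pm P .\end{cases}
\end{equation}

\emph{Step 1: arm $1$ is trapped.} Consider the event that exactly one of its first $2n$ errors is not ordinary, and that this error $\xi^*$ is among the first $n$ and lies in $P$. Its probability is at least $n\cdot\frac1{2n}(1-3/n)^{2n}\ge c$. Condition on this event and on the index and value of $\xi^*$. The other $2n-1$ errors are then independent with density $g$. Let $\Lambda^g_m(v)$, $m<2n$, be their likelihood ratios formed with $g$. Let $J$ be the set of $v$ for which $\xi^*+v$ lies in the middle half of $P'$. Then $|J|=d/2$ and $J\subset[3d,5d]$. We ask for three further events.
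\begin{enumerate}
\item[(a)] The first $n-1$ ordinary errors are anchored. This fails with probability at most $0.1$ if $C$ is large.
\item[(b)] We have $\min_{m<2n}\Lambda_m^g(v)\ge1/4$ on a subset of $J$ of measure at least $d/4$. By Lemma~\ref{lem:width}, this fails with probability at most $16nI(5d)^2=0.04$.
\item[(c)] We have $\int_{-w}^w\Lambda^g_m(v)^\alpha dv\le20w$ for all $m<2n$. These integrals form a nonnegative supermartingale starting at $2w$, so this fails with probability at most $0.1$.
\end{enumerate}
Let $E_1$ be the intersection of all these events. Then $\Prob(E_1)\ge c$.

On $E_1$, take $n\le m\le2n$. By (a) and \eqref{eq:sep}, the likelihood of the first $m$ observations vanishes for $|v|>r/2$, and elsewhere it is proportional to
\[
(\phi_P+\phi_{P'})(\xi^*+v)\,\Lambda^g_{m-1}(v).
\]
The term with $\phi_{P'}$ is supported in $v\in[3d,5d]$, where $\theta=d-v\in[-1,y)$. By (b), its $\alpha$th power has integral at least $(d/4)(4d)^{-\alpha}\ge d^{1-\alpha}/16$. The term with $\phi_P$ is supported in $|v|\le w$. By (c), its $\alpha$th power has integral at most $(2/w)^\alpha\,20w\le40w^{1-\alpha}$. Therefore
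\begin{equation}\label{eq:trapped}
\Pi_{1,m}(\theta\ge y)\le640\kappa\,(w/d)^{1-\alpha}\qquad(n\le m\le2n).
\end{equation}

\emph{Step 2: arm $2$ is not.} For $l\le n$, let $H_l$ be the event that the first $l$ errors of arm $2$ are ordinary and anchored, and that $\sum_{m\le l}O_{2,m}(d)\le n/8$. It depends only on these $l$ errors.

By convexity, $h_f^2(v)\le Iv^2+6/n\le7/n$ for $|v|\le2d$. Lemma~\ref{lem:width} then gives $\Prob(W_l<d)\le56l/n$. Since $d\sqrt m\le1$ for $m\le n$, Lemma~\ref{lem:tempered} with $p=1$ gives
\[
\E\Big[\Ind\{W_l\ge d\}\sum_{m\le l}O_{2,m}(d)\Big]\le C\sum_{m\le l}\frac1{d\sqrt m}\le C\sqrt{lnI}.
\]
Hence
\[
\Prob(H_l^c)\le59l/n+2e^{-clr^3}+C\sqrt{lI/n}.
\]
Let $n'=\lfloor c_1n/I\rfloor$. Choose $c_1$ small, and then the constant in $n\ge CIr^{-3}$ large. Then $\Prob(H_l)\ge1/2$ for $n'\le l<2n'$.

The events $H_l\cap\{\xi_{2,l+1}\in-P\}$, $n'\le l<2n'$, are disjoint, and each has probability at least $1/(4n)$. Their union $E_2$ thus has probability at least $c/I$. On the event with index $l$, take $m>l$. Anchoring and \eqref{eq:sep} confine the likelihood to shifts $v\le w$, that is, to $\theta=-v\ge-w\ge y$. So $\Pi_{2,m}(\theta<y)=0$. The terms with $m\le l$ below are at most $O_{2,m}(d)$. It follows that on $E_2$,
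\begin{equation}\label{eq:free}
\sum_{m\ge1}\frac{\Pi_{2,m}(\theta<y)}{\Pi_{2,m}(\theta\ge y)}\le\frac n8 .
\end{equation}

\emph{Step 3: counting pulls.} The events $E_1$ and $E_2$ are independent. Fix a table in $E_1\cap E_2$, and consider the rounds in which arm $1$ is pulled while it holds between $n$ and $2n$ observations. In each of them, either its draw is at least $y$, or all draws are below $y$.

By \eqref{eq:trapped} and the upper bound on $T$, the expected number of rounds of the first kind is at most $n/8$. By \eqref{eq:free} and Lemma~\ref{lem:count}(i) with $k=2$, the same holds for the second kind. Arm $1$ needs more than $n$ such rounds to get beyond $2n$ observations. By Markov's inequality, with probability at least $3/4$ it is pulled at most $2n\le T/2$ times, and then $R_T\ge dT/2$. Since $\Prob(E_1\cap E_2)\ge c/I$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(ii)]
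Apply Proposition~\ref{prop:late} with $g=\psi_{J_0}$, $r=1/16$, $I=18$, $\eta=0$ and $w=n^{-1/\beta}$. Since $\beta<2$, we have $w\le d$ for large $n$. By \eqref{eq:mix}, $h_f^2(v)\le10(16/9+1+1)|v|^\beta\le38|v|^\beta$. The density is a finite mixture of bumps, so it is continuous.

The quantity $n(d/w)^{1-\alpha}$ is a constant multiple of $n^a$, and $a>1$. Take $n=\lceil(C_2T)^{1/a}\rceil$ with a large constant $C_2$. All hypotheses then hold for large $T$, and $\E R_T\ge cT/\sqrt n\ge cT^\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(iii)]
We superpose late traps at widely separated scales. Start from $N_0=1$ and $w_0=3/4$. For $j\ge1$ put $r_j=4^{-j-1}$ and $I_j=10/w_{j-1}^2$. Choose an integer $N_j\ge(4N_{j-1}I_jr_j^{-3})^j$ so large that
\[
w_j:=(2^j/N_j)^{1/\beta}\ \le\ d_j:=\frac1{100\sqrt{N_jI_j}} .
\]
This is possible because $\beta<2$. Note that $d_j<w_{j-1}$. Let $P_j,P_j'\subset[2r_j,3r_j]$ be the intervals of Proposition~\ref{prop:late} for these parameters, and set
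\[
f=\Big(1-\sum_{j\ge1}\frac2{N_j}\Big)\psi_{J_0}+\sum_{j\ge1}\frac{\psi_{P_j}+\psi_{P_j'}}{N_j}.
\]
This density depends only on $\beta$. By \eqref{eq:mix}, $h_f^2(v)\le10(16/9+2)|v|^\beta\le38|v|^\beta$. Stage $j$ has height at most $1/(N_jw_j)=2^{-j}w_j^{\beta-1}$, so $f$ is bounded and continuous when $\beta\ge1$.

For each $j$, the density $f$ has the form required in Proposition~\ref{prop:late} with $n=N_j$. Indeed, let $g$ be the normalized sum of the first term and the stages before $j$. Its bumps lie in $\{4r_j\le|x|\le1\}$ and have width at least $w_{j-1}$, so $h_g^2(v)\le I_jv^2$. Also $g\ge\psi_{J_0}/2$. The stages after $j$ lie in $[-r_j,r_j]$ and have total mass at most $1/N_j$.

Now fix $\alpha$, $\kappa$ and $n_0$. The quantities $I_j$, $r_j^{-1}$ and $2^j$ are all at most $N_j^{1/j}$. Hence
\[
T_j:=\lfloor cN_j(d_j/w_j)^{1-\alpha}\rfloor=N_j^{a+o(1)},
\]
and the hypotheses of the proposition hold for large $j$. It gives
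\[
\sup_{\bth}\E R_{T_j}\ge c\,d_jT_j/I_j=N_j^{a-1/2+o(1)}=T_j^{\rho+o(1)}.
\]
Part (i) gives the matching upper bound on the limit superior.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The density $f^\sigma$ satisfies Assumption~\ref{ass:sg}. Convolution does not increase Hellinger distance, so $h^2_{f^\sigma}(v)\le L'(1-\sigma^2)^{-\beta/2}|v|^\beta$. Moreover, $f^\sigma\to f$ in $L^1$.

Let $\ell(x,\theta)=\prod_{i\le n}f(x_i-\theta)$, and define $\ell_\sigma$ in the same way from $f^\sigma$. Then
\[
\iint\pi_k(\theta)\,|\ell_\sigma-\ell|\,d\theta\,dx\le n\|f^\sigma-f\|_1\to0 .
\]
So every sequence $\sigma\to0$ has a subsequence along which $\int\pi_k|\ell_\sigma-\ell|\,d\theta\to0$ for almost every $x$, for all $k$ and all $n\le n_0+T$. By $|\ell_\sigma^\alpha-\ell^\alpha|\le|\ell_\sigma-\ell|^\alpha$ and Jensen's inequality, the $\alpha$-posteriors then converge in total variation for almost every table of the model $f$. The laws of the first $n_0+T$ rewards of each arm also converge in total variation. By bounded convergence, the probability of each action sequence $(i_1,\dots,i_T)$ converges, which proves the claim.
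\end{proof}

\end{document}
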